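\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\Refl}{\mathrm{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
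\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Bregman Circumcenters: Critical Exponents for\\ Doubly Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask whether a non-Euclidean Bregman distance can raise the order of convergence of a circumcenter method, and we show that it can.

Let $T$ be a linear isometry with $n\ge2$ distinct nonzero rotation angles, and take the $p$-th power kernel adapted to $T$. The forward and backward Bregman circumcenter methods induced by $\{T^{-1},\Id,T\}$ are well defined and converge linearly from every starting point. The backward method converges doubly exponentially from almost every starting point if and only if $p>n$, and the forward method does so if and only if $p<n/(n-1)$. The same exponents govern the circumcentered-reflection method for two subspaces, started in the second subspace. We also treat larger sets of powers of $T$, and we show that a smooth kernel with a nonsingular Hessian never makes the three-point forward method superlinear, unless the method terminates.
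\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 65K05, 41A25; Secondary 47H09, 52A41, 37N40.

\noindent{\bfseries Keywords:} Bregman distance, Legendre function, Bregman isometry, forward and backward Bregman circumcenter methods, circumcentered-reflection method, order of convergence.
}

\section{Introduction}
In all that follows, $\NN=\{0,1,2,\ldots\}$ and
\[
\boxed{\ \cH\text{ is a Euclidean space, whose inner product and norm are written }\innp{\cdot,\cdot}\text{ and }\norm{\cdot}.\ }
\]

The circumcentered-reflection method of Behling, Bello-Cruz and Santos \cite{BBS} finds the best approximation from the intersection of two subspaces $U$ and $V$. Bauschke, Ouyang and Wang \cite{BOW} extended it to finite sets of isometries and proved linear convergence results. Bello-Cruz \cite{BC} recently found its sharp worst-case linear rate for starting points in $V$. Superlinear rates are known for certain convex sets with smooth boundaries \cite{ABBIS}. For two subspaces and a start in $V$, however, the method is an exact line search \cite{BC}, and it zigzags as steepest descent does \cite{Akaike}.

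Ouyang and Wang \cite{OW} defined forward and backward Bregman circumcenters. Ouyang \cite{O} then introduced Bregman isometries and the associated circumcenter methods, gave sufficient conditions for weak convergence of the forward method, and observed that the argument does not carry over to the backward method. No rates are given there.

This leaves a basic question: \emph{with the isometries held fixed, can a change of Bregman distance make the circumcenter method converge essentially faster?}

We answer it for the sets $\cS=\{T^{-d},\ldots,T^{d}\}$, where $T$ is a linear isometry with $n>d$ distinct rotation angles in $\left]0,\pi\right]$, and for the power kernels $f_p$ of \eqref{eq:fp}, which include $f_2=\frac12\norm{\cdot}^2$. Put $\kappa=p$ for the backward method and $\kappa=p/(p-1)$ for the forward method. Our results are the following.
\begin{itemize}
\item[\textbf{R1:}] For every $p>1$, both methods are well defined and converge linearly from every starting point (Theorem~\ref{t:linear}).
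\item[\textbf{R2:}] For $d=1$, convergence is doubly exponential from almost every starting point if $\kappa>n$, and from almost no starting point if $\kappa\le n$. This covers the circumcentered-reflection method started in $V$ (Corollaries~\ref{c:sharp} and~\ref{c:crm}).
\item[\textbf{R3:}] For general $d$, the first alternative holds if $(\kappa-1)^d>\binom{n-1}{d}$, and the second holds if $\kappa\le\max\{2,n/d\}$ (Theorem~\ref{t:main}).
\item[\textbf{R4:}] For $d=1$, no smooth kernel with a nonsingular Hessian makes a nonterminating run of the forward method superlinear (Theorem~\ref{t:smooth}).
\end{itemize}

The closest results known to us concern gradient methods that reuse earlier step sizes. The Barzilai--Borwein method is superlinear in dimension two \cite{BB}, and Dai and Fletcher \cite{DF} predicted dimension thresholds for such methods from simplified models. Li, Jiang and Hong \cite{LJH} showed that Barzilai--Borwein fails to be superlinear on an open set of problems in each dimension $n\ge4$. Gu \cite{Gu} proved almost everywhere doubly exponential convergence for cyclic methods with stored Ritz step sizes. The methods studied here have no memory, and in \textbf{R2} both sides of the threshold, including the critical value, are proved for the actual iteration. The key observation is that, in logarithmic coordinates, the Bregman circumcenter mappings have a constant Jacobian determinant.

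Section~\ref{s:prelim} recalls the definitions. Section~\ref{s:map} analyzes an auxiliary mapping on $\RR^n$, and Section~\ref{s:methods} applies that analysis to Bregman circumcenters.

As for notation, $\Pro_U$ is the orthogonal projector onto a subspace $U$, and $\Refl_U:=2\Pro_U-\Id$. The affine hull is written $\aff$, the fixed point set is written $\Fix$, and $\one:=(1,\ldots,1)$. ``Almost every'' refers to Lebesgue measure.

\section{Bregman distances and circumcenters}\label{s:prelim}
Let $f:\cH\to\left]-\infty,+\infty\right]$ be a \emph{Legendre function}, that is, a proper closed convex function that is essentially smooth and essentially strictly convex. We also call $f$ a \emph{kernel}. Every real-valued, differentiable, strictly convex function on $\cH$ is Legendre. The \emph{Bregman distance} of $f$ is
\[
\D_f(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y}\qquad(x\in\dom f,\ y\in\inte\dom f).
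\]

\begin{definition}{\rm\cite[Section~4]{O}}
An operator $T:\cH\to\cH$ is a \emph{Bregman isometry} with respect to $f$ if it maps each of $\dom f$ and $\inte\dom f$ into itself and $\D_f(Tx,Ty)=\D_f(x,y)$ on $\dom f\times\inte\dom f$.
\end{definition}

\begin{definition}{\rm\cite{OW}, \cite[Section~4]{O}}
Let $\cS$ be a finite set of Bregman isometries, let $x\in\inte\dom f$, and write $\cS(x):=\{Gx:G\in\cS\}$. The \emph{forward} and \emph{backward Bregman circumcenter mappings} are given by
\begin{align*}
\overrightarrow{CC}_{\cS}\,x&:=\{z\in\aff\cS(x)\cap\inte\dom f:\D_f(Gx,z)\text{ does not depend on }G\in\cS\},\\
\overleftarrow{CC}_{\cS}\,x&:=\{z\in\aff\cS(x)\cap\dom f:\D_f(z,Gx)\text{ does not depend on }G\in\cS\}.
\end{align*}
We identify a singleton with its element. Iterating these mappings gives the \emph{forward} and \emph{backward Bregman circumcenter methods}.
\end{definition}

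\begin{definition}{\rm(cf.\ \cite[Chapter~9]{OR})}
Let $x_k\to\bar x$. The convergence is \emph{superlinear} if $\norm{x_k-\bar x}^{1/k}\to0$. Its \emph{order} is $\liminf_k\bigl|\ln\norm{x_k-\bar x}\bigr|^{1/k}$. It is \emph{doubly exponential} if its order exceeds $1$, that is, if $\norm{x_k-\bar x}\le\exp(-t^k)$ for some $t>1$ and all large $k$.
\end{definition}

\section{The reweighting mapping}\label{s:map}
In this section we fix integers $1\le d\le n-1$ and real numbers
\[
0<a_1<\cdots<a_n,\qquad\beta>0,\qquad\kappa>1.
\]
The letters $c$ and $C$ denote positive constants that depend only on these data and may change from line to line. Set $\I:=\{1,\ldots,n\}$, $\psi(t):=\sgn(t)|t|^\beta$, and
\[
\cL:=\{(h(a_j))_{j\in\I}:h\text{ is a polynomial},\ \deg h\le d,\ h(0)=0\},\qquad\cM:=\one+\cL.
\]
Thus $\cM$ consists of the vectors $(q(a_j))_{j\in\I}$ with $\deg q\le d$ and $q(0)=1$. Finally, put
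\begin{equation}\label{eq:constants}
\rho:=\Bigl(1-\frac{a_1}{a_n}\Bigr)^d,\qquad\theta:=\binom{n-1}{d}(\kappa-1)^{-d},\qquad\gamma:=\theta^{-1/(n-1)}.
\end{equation}

\begin{lemma}\label{l:interp}
Let $\J\subseteq\I$ have $d$ elements.
\begin{enumerate}
\item The restrictions $\cM\to\RR^{\J}$ and $\cL^\perp\to\RR^{\I\smallsetminus\J}$ are bijective. In particular, $\norm{\sigma}_\infty\le C\max_{i\notin\J}|\sigma_i|$ for all $\sigma\in\cL^\perp$.
\item If $j\notin\J$, there are nonzero reals $b_i$ with $\sum_{i\in\J\cup\{j\}}b_im_i=1$ for all $m\in\cM$. In particular, for some $c>0$, every $m\in\cM$ has at most $d$ coordinates with $|m_i|<c$.
\item If $j\in\J$, there are nonzero reals $b_i$ with $\sigma_j=\sum_{i\notin\J}b_i\sigma_i$ for all $\sigma\in\cL^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)\&(iii): The first restriction is bijective by interpolation at $0$ and $(a_i)_{i\in\J}$. For $j\in\J$, take $h$ of degree $d$ that vanishes at $0$ and at $a_i$ for $i\in\J\smallsetminus\{j\}$, with $h(a_j)=1$. It has no other zeros, so $\sum_i\sigma_ih(a_i)=0$ gives (iii). Hence the second restriction is injective, and it is bijective because $\dim\cL^\perp=n-d$.

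(ii): Evaluate at $0$ the Lagrange formula with nodes $(a_i)_{i\in\J\cup\{j\}}$.
\end{proof}

\begin{lemma}\label{l:zeros}
Let $v\in\RR_+^n$ and $m\in\cM$, and suppose that $\sigma:=(\psi(v_jm_j))_{j\in\I}\in\cL^\perp\smallsetminus\{0\}$.
\begin{enumerate}
\item $\norm{m}_\infty\le C$.
\item If no $m_j$ vanishes, then $m_1>0$ and $m_1,\ldots,m_n$ has exactly $d$ sign changes.
\item If $|m_j|>\rho$, then $j>1$ and $v_j\le C\max_{i<j}v_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $m_j=q(a_j)$, where $\deg q\le d$ and $q(0)=1$. If the nonzero entries of $\sigma$ had fewer than $d$ sign changes, some polynomial $w$ of degree at most $d-1$ would satisfy $w(a_j)\sigma_j>0$ whenever $\sigma_j\ne0$. Then $h(t)=tw(t)$ would contradict $\sigma\in\cL^\perp$. Hence
\[
q(t)=\prod_{i=1}^d(1-t/\zeta_i)\qquad\text{with}\qquad a_1<\zeta_1<\cdots<\zeta_d<a_n,
\]
and (i) and (ii) follow.

(iii): If $a_j\le\zeta_1$, then $0\le m_j\le\rho$. So $a_j>\zeta_1$, and $j>1$. The polynomial $h(t):=tq(t)/(t-\zeta_1)$ has degree $d$, vanishes at $0$, and satisfies $|h(a_i)|\le C$. For $i\ge j$ we have $\sigma_ih(a_i)\ge v_i^\beta|m_i|^{\beta+1}$. Therefore
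\[
v_j^\beta\rho^{\beta+1}\le\sum_{i\ge j}\sigma_ih(a_i)=-\sum_{i<j}\sigma_ih(a_i)\le C\max_{i<j}v_i^\beta.\qedhere
\]
\end{proof}

\begin{definition}\label{d:F}
For $y\in\RR^n$, let $m(y)$ be the unique minimizer of $\sum_je^{\beta y_j}|m_j|^{\beta+1}$ over $m\in\cM$. It is characterized by
\begin{equation}\label{eq:opt}
\sigma(y):=\bigl(\psi(e^{y_j}m_j(y))\bigr)_{j\in\I}\in\cL^\perp.
\end{equation}
Set $\Omega:=\{y\in\RR^n:(\forall j\in\I)\ m_j(y)\ne0\}$. The \emph{reweighting mapping} is
\[
F:\Omega\to\RR^n:y\mapsto\bigl(y_j+\kappa\ln|m_j(y)|\bigr)_{j\in\I}.
\]
\end{definition}

The limiting case $\beta=\kappa=1$ is the weight update of Lawson's algorithm \cite{Lawson}. Since $0\notin\cM$, we have $\sigma(y)\neq0$, so Lemma~\ref{l:zeros} applies to $m(y)$.

Note that $m(y+t\one)=m(y)$ and $F(y+t\one)=F(y)+t\one$. Call a Borel set $E\subseteq\RR^n$ a \emph{cylinder} if $E+\RR\one=E$, and let $\lambda(E)$ be the $(n-1)$-dimensional measure of $\{y\in E:y_n=0\}$. By Fubini's theorem, $\lambda(E)=0$ exactly when $E$ is null, and
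\begin{equation}\label{eq:slice}
\lambda(E)=\operatorname{vol}_n\{y\in E:0\le\nu(y)\le1\}
\end{equation}
for every Borel function $\nu:E\to\RR$ with $\nu(y+t\one)=\nu(y)+t$. One such function is $\mu(y):=\max_jy_j$.

The next theorem is our main tool. Its count of preimages, at most one for each bounded chamber of a hyperplane arrangement, parallels Varchenko's count of critical points \cite{Var}.

\begin{theorem}\label{t:volume}
The following hold.
\begin{enumerate}
\item $\Omega$ is open, $F$ is smooth, and $\det F'(y)=(1-\kappa)^d$ for all $y\in\Omega$.
\item $\lambda(F^{-1}(E))\le\theta\,\lambda(E)$ for every cylinder $E$.
\item For almost every $y\in\RR^n$, all iterates $F^k(y)$ are defined.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Let $y\in\Omega$. The objective in Definition~\ref{d:F} is smooth near $(y,m(y))$, and its Hessian in $m$ is positive definite. By the implicit function theorem and the uniqueness of the minimizer, $m(\cdot)$ is smooth near $y$ and has nonzero coordinates there.

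Let $\dot m\in\cL$ be the derivative of $m(\cdot)$ in a direction $\dot y$, and put $u:=(\dot m_j/m_j)_j$. Then $u$ lies in the $d$-dimensional space $\mathcal N:=\{(h_j/m_j)_j:h\in\cL\}$. Differentiating \eqref{eq:opt} gives
\[
(\forall h\in\cL)\qquad\sum_j\sigma_jm_j\,(\dot y_j+u_j)\,\frac{h_j}{m_j}=0.
\]
So $u=-\Pi\dot y$, where $\Pi$ is the orthogonal projector onto $\mathcal N$ for the inner product with weights $\sigma_jm_j>0$. Thus $F'(y)=\Id-\kappa\Pi$, which has determinant $(1-\kappa)^d$.

(ii): Split $\Omega$ according to the sign pattern of $m(y)$. By Lemma~\ref{l:zeros}(ii), this gives at most $\binom{n-1}{d}$ open cylinders. We claim that $F$ is injective on each of them. Suppose that $F(y)=F(\tilde y)=w$ and that $m:=m(y)$ and $\tilde m:=m(\tilde y)$ have the same signs. Then
\[
\sigma_j(y)=e^{\beta w_j}\sgn(m_j)|m_j|^{-\beta(\kappa-1)},
\]
and likewise for $\tilde y$. The right side is strictly decreasing in $m_j$ on each open half-line. Hence every term of $\sum_j(\sigma_j(y)-\sigma_j(\tilde y))(m_j-\tilde m_j)$ with $m_j\ne\tilde m_j$ is negative. The sum is zero because $m-\tilde m\in\cL$. So $m=\tilde m$, and then $y=\tilde y$.

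Now use \eqref{eq:slice} with $\nu=\mu$ on $E$ and with $\nu=\mu\circ F$ on $F^{-1}(E)$. By (i) and a change of variables, each piece contributes at most $(\kappa-1)^{-d}\lambda(E)$.

(iii): By (ii), it suffices to show that $\RR^n\smallsetminus\Omega$ is null. Consider the points $y$ for which $\{j:m_j(y)=0\}$ equals a given nonempty set $\J_0$. Then $|\J_0|\le d$, and $\sigma(y)$ also vanishes on $\J_0$. By Lemma~\ref{l:interp}(i), the pair $(m(y),\sigma(y))$ lies in a fixed affine space of dimension at most $(d-|\J_0|)+(n-d-1)<n-|\J_0|$. The $n-|\J_0|$ coordinates $y_i=\beta^{-1}\ln|\sigma_i|-\ln|m_i|$, $i\notin\J_0$, depend smoothly on this pair, so they range over a null set.
\end{proof}

Write $y_{(1)}\ge\cdots\ge y_{(n)}$ for the ordered coordinates of $y$, so that $\mu(y)=y_{(1)}$. Define the \emph{gap} $g$, the \emph{spread} $s$ and, for $y\in\Omega$, the \emph{cancellation} $\chi$ by
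\[
g(y):=y_{(1)}-y_{(d+1)},\qquad s(y):=\sum_j(\mu(y)-y_j),\qquad\chi(y):=\max\Bigl\{0,\,-g(y)-\ln\min_j|m_j(y)|\Bigr\}.
\]
Then $0\le g\le s$ and
\begin{equation}\label{eq:ball}
(\forall R>0)\qquad\lambda\{s\le R\}\le(2R)^{n-1}.
\end{equation}

\begin{lemma}\label{l:step}
Let $y\in\Omega$, and write $m,\sigma,\mu,g,s,\chi$ for the values at $y$.
\begin{enumerate}
\item $ce^{\mu-g}\le\max_je^{y_j}|m_j|=\norm{\sigma}_\infty^{1/\beta}\le Ce^{\mu-g}$.
\item $|\mu(Fy)-\mu+g|\le C$.
\item $g(Fy)\le(\kappa-1)g+C$.
\item $s(Fy)\le s+(\kappa d-n)g+\kappa d\,\chi+C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i)\&(ii): By Lemma~\ref{l:interp}(ii), some $j$ has $y_j\ge\mu-g$ and $|m_j|\ge c$. This gives the lower bound in (i), and also $\mu(Fy)\ge\mu-g-C$. For the upper bound in (i), apply Lemma~\ref{l:interp}(i) with $\J$ indexing the $d$ largest coordinates of $y$, and use $\norm m_\infty\le C$. Consequently, $e^{y_j}|m_j|^\kappa\le Ce^{\mu-g}$ for all $j$, which completes (ii).

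(iii): Apply Lemma~\ref{l:interp}(i) with $\J$ indexing the $d$ largest values of $|\sigma_j|$. Together with (i), it shows that at least $d+1$ indices satisfy $e^{y_j}|m_j|\ge ce^{\mu-g}$. For these indices $|m_j|\ge ce^{-g}$, so $(Fy)_j\ge\mu-\kappa g-C$. Now use (ii).

(iv): Every $j$ satisfies $\ln|m_j|\ge-g-\chi$, and all but at most $d$ indices satisfy $\ln|m_j|\ge-C$. Hence $\sum_j(Fy)_j\ge\sum_jy_j-\kappa d(g+\chi)-C$. Insert this and (ii) into $s(Fy)=n\mu(Fy)-\sum_j(Fy)_j$.
\end{proof}

The function $\chi$ is unbounded near $\RR^n\smallsetminus\Omega$, but its large values are rare.

\begin{lemma}\label{l:rare}
Set $\varepsilon:=\min\{1,\beta\}$ and $\Theta:=e^{\varepsilon\chi/2}(1+s)^{-n-1}$. Then $\int_\Omega\Theta\,\mathrm d\lambda<\infty$.
\end{lemma}
\begin{proof}
For integers $R\ge1$ and $\ell\ge0$, put $E:=\{y\in\Omega:s(y)\le R,\ \ell\le\chi(y)\le\ell+1\}$. We shall show that
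\begin{equation}\label{eq:rare}
\lambda(E)\le C(R+\ell)^{n-1}e^{-\varepsilon\ell}.
\end{equation}
Summing over the sets $\{R-1\le s<R,\ \ell\le\chi<\ell+1\}$ then bounds the integral by the convergent series $C\sum_{R,\ell}R^{-2}(1+\ell)^{n-1}e^{-\varepsilon\ell/2}$.

By \eqref{eq:ball}, we may assume that $\ell$ exceeds a large constant. Let $y\in E$ with $0\le\mu(y)\le1$, and let $j$ minimize $|m_j(y)|$. Then $e^{-g-\ell-1}\le|m_j|\le e^{-g-\ell}$, and $-R\le y_i\le1$ for all $i$. By Lemmas~\ref{l:zeros}(i) and~\ref{l:step}(i), the pair $(m,\sigma)=(m(y),\sigma(y))$ satisfies
\begin{equation}\label{eq:Xi}
|m_j|\le e^{-\ell},\qquad|\sigma_j|\le Ce^{-\beta\ell}\norm\sigma_\infty,\qquad(\forall i\in\I)\ \ \bigl|\ln|m_i|\bigr|+\bigl|\ln|\sigma_i|\bigr|\le C(R+\ell).
\end{equation}
Let $\Xi_j$ be the set of all pairs in the $n$-dimensional affine space $\cM\times\cL^\perp$ that satisfy \eqref{eq:Xi}. We have $y=\Psi(m,\sigma)$, where $\Psi(m,\sigma):=(\beta^{-1}\ln|\sigma_i|-\ln|m_i|)_{i\in\I}$. So \eqref{eq:slice} gives $\lambda(E)\le\sum_j\int_{\Xi_j}|\det\Psi'|$.

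Take the Laplace expansion of this determinant along the $d$ columns that belong to $m$. In the term with row set $\J$, use $(m_i)_{i\in\J}$ and $(\sigma_i)_{i\notin\J}$ as coordinates, which Lemma~\ref{l:interp}(i) permits. We obtain
\[
\lambda(E)\le\beta^{d-n}\sum_{j\in\I}\ \sum_{|\J|=d}\ \int_{\Xi_j}\ \prod_{i\in\J}\frac{\mathrm dm_i}{|m_i|}\prod_{i\notin\J}\frac{\mathrm d\sigma_i}{|\sigma_i|}.
\]
Each of the $n$ variables ranges over a set of $(\mathrm dt/|t|)$-measure at most $C(R+\ell)$. Fix $j$ and $\J$. It remains to cover $\Xi_j$ by at most $n$ parts, on each of which one variable is confined to a set of $(\mathrm dt/|t|)$-measure at most $Ce^{-\varepsilon\ell}$ once the other variables are fixed.

\emph{Case 1: $j\notin\J$.} Lemma~\ref{l:interp}(ii) gives $|1-\sum_{i\in\J}b_im_i|\le Ce^{-\ell}\le\frac12$. Hence $|m_i|\ge c$ for some $i\in\J$. On the part where this holds for a given $i$, fix the other variables. Then $m_i$ lies in an interval of length $Ce^{-\ell}$, and $1/|m_i|\le C$.

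\emph{Case 2: $j\in\J$.} Lemma~\ref{l:interp}(i)\&(iii) give $|\sum_{i\notin\J}b_i\sigma_i|\le Ce^{-\beta\ell}\max_{i\notin\J}|\sigma_i|$. On the part where the maximum is attained at a given $i$, fix the other variables. Then $|1-t/\sigma_i|\le Ce^{-\beta\ell}\le\frac12$, where $t$ depends only on the fixed variables. This is impossible if $t=0$. Otherwise it fixes the sign of $\sigma_i$ and confines $\ln|\sigma_i|$ to an interval of length $Ce^{-\beta\ell}$.

Fubini's theorem now yields \eqref{eq:rare}.
\end{proof}

If $\theta<1$, then $\kappa>2$. Also $\kappa d>n$, because $\binom{n-1}{d}\ge\bigl(\frac{n-1}{d}\bigr)^d$. In this case, let $\xi$ be the unique solution in $\left]1,+\infty\right[$ of
\begin{equation}\label{eq:xi}
W(\xi)=\kappa d,\qquad\text{where }W(t):=\sum_{i=0}^{n-1}t^{\lfloor i/d\rfloor}.
\end{equation}

\begin{theorem}\label{t:orbit}
For almost every $y\in\RR^n$ there is $B>0$ such that the following hold for all large $k$.
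\begin{enumerate}
\item If $\kappa\le\max\{2,n/d\}$, then $-\mu(F^ky)\le Bk^3$.
\item If $\theta<1$, then $\gamma^k/(Bk^2)\le-\mu(F^ky)\le B\min\{\xi,\kappa-1\}^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:volume}(iii), we may assume that the orbit is defined. Write $\mu_k,g_k,s_k,\chi_k$ for the values at $F^ky$, and set $\Lambda_k:=\sum_{i<k}g_i\ge0$. Constants implied by $O(\cdot)$ may depend on $y$. Lemma~\ref{l:step}(ii) gives
\begin{equation}\label{eq:mu}
-\mu_k=\Lambda_k+O(k),
\end{equation}
so it suffices to estimate $\Lambda_k$.

By Theorem~\ref{t:volume}(ii), Lemma~\ref{l:rare} and Markov's inequality, $\lambda\{y:\Theta(F^ky)>(2\theta)^k\}\le C2^{-k}$. The Borel--Cantelli lemma shows that, for almost every $y$ and all large $k$,
\[
\chi_k\le C\bigl(k+\ln(1+s_k)\bigr).
\]
Since $g_k\le s_k$, Lemma~\ref{l:step}(iv) now gives $s_{k+1}\le C(k+s_k)$ for large $k$. Hence $\ln(1+s_k)=O(k)$, and so $\chi_k=O(k)$. Summing Lemma~\ref{l:step}(iv), we arrive at
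\begin{equation}\label{eq:balance}
0\le s_k\le(\kappa d-n)\Lambda_k+O(k^2).
\end{equation}

(i): If $\kappa d<n$, then \eqref{eq:balance} gives $\Lambda_k=O(k^2)$. If $\kappa d=n$, it gives $g_k\le s_k=O(k^2)$, so $\Lambda_k=O(k^3)$. If $\kappa\le2$, then Lemma~\ref{l:step}(iii) gives $g_k=O(k)$, so $\Lambda_k=O(k^2)$.

(ii): By Theorem~\ref{t:volume}(ii) and \eqref{eq:ball},
\[
\lambda\{y:s(F^ky)\le\gamma^k/k^2\}\le\theta^k(2\gamma^k/k^2)^{n-1}=(2/k^2)^{n-1}.
\]
This is summable. So, for almost every $y$, we have $s_k>\gamma^k/k^2$ for all large $k$. Since $\gamma>1$, the lower bound follows from \eqref{eq:balance}.

Lemma~\ref{l:step}(iii) gives $\Lambda_k=O((\kappa-1)^k)$. It remains to prove that $\Lambda_k=O(\xi^k)$. By Lemma~\ref{l:interp}(ii), one application of $F$ lowers at most $d$ coordinates by more than a fixed constant. Let $0\le i\le n-1$. Among the $i+1$ largest coordinates of $F^ky$, at least one suffers no such drop in the next $\lfloor i/d\rfloor$ steps. Thus $\mu_{k+\lfloor i/d\rfloor}\ge(F^ky)_{(i+1)}-C$. Sum over $i$, and use \eqref{eq:mu} and \eqref{eq:balance}:
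\begin{equation}\label{eq:recurrence}
\sum_{i=0}^{n-1}\Lambda_{k+\lfloor i/d\rfloor}\le n\Lambda_k+s_k+O(k)\le\kappa d\,\Lambda_k+O(k^2).
\end{equation}
The polynomial $W$ is nonconstant and has nonnegative coefficients. Hence $W(t)-\kappa d=(t-\xi)\sum_iw_it^i$ with $w_i\ge0$ and $w_0>0$. For $Z_k:=\sum_iw_i\Lambda_{k+i}$, inequality \eqref{eq:recurrence} reads $Z_{k+1}\le\xi Z_k+O(k^2)$. Therefore $w_0\Lambda_k\le Z_k=O(\xi^k)$.
\end{proof}

\section{Bregman circumcenter methods}\label{s:methods}
From now on, $T:\cH\to\cH$ is a linear isometry, and
\[
\boxed{\ \cS:=\{T^{-d},\ldots,T^{-1},\Id,T,\ldots,T^d\},\qquad A:=\Id-\tfrac12(T+T^{-1}).\ }
\]
The operator $A$ is self-adjoint, commutes with $T$, and satisfies $\innp{Ax,x}=\frac12\norm{x-Tx}^2$. Its eigenvalues are the numbers $1-\cos\alpha$, where $\alpha$ runs through the rotation angles of $T$. Let $\Pro_a$ be the orthogonal projector onto $\ker(A-a\,\Id)$, so that $\Pro_0=\Pro_{\Fix T}$. For $p>1$, the \emph{power kernel} of $T$ is
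\begin{equation}\label{eq:fp}
f_p(x):=\frac1p\sum_a\norm{\Pro_ax}^p,\qquad\text{with}\qquad\nabla f_p(x)=\sum_{\Pro_ax\ne0}\norm{\Pro_ax}^{p-2}\Pro_ax,
\end{equation}
where $a$ runs through the distinct eigenvalues of $A$. It is differentiable and strictly convex, hence Legendre. A linear isometry $G$ that commutes with $A$ satisfies $f_p\circ G=f_p$ and $\nabla f_p\circ G=G\circ\nabla f_p$, so it is a Bregman isometry with respect to $f_p$. This applies to every element of $\cS$.

Starting points are taken from an $A$-invariant subspace $V$; the basic case is $V=\cH$. Let $a_1<\cdots<a_n$ be the distinct positive eigenvalues of $A|_V$, and assume that $1\le d\le n-1$. For $x\in V$ and $j\in\I$, put $r_j(x):=\norm{\Pro_{a_j}x}$. We use the notation of Section~\ref{s:map} with
\[
\boxed{\ (\beta,\kappa):=\Bigl(p-1,\frac p{p-1}\Bigr)\text{ for the forward method},\quad(\beta,\kappa):=(1,p)\text{ for the backward method}.\ }
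\]
In both cases $\beta\kappa=p$.

\subsection*{Bregman circumcenter mappings of power kernels}

\begin{lemma}\label{l:reduction}
Let $f=f_p$, let $x\in V$, and write $r_j:=r_j(x)$. Each of $\overrightarrow{CC}_{\cS}\,x$ and $\overleftarrow{CC}_{\cS}\,x$ is a single point of $V$, namely
\[
\Pro_0x+\sum_{j\in\I}m_j\Pro_{a_j}x,
\]
where $m$ is any minimizer of $\sum_jr_j^p|m_j|^{\beta+1}$ over $\cM$, for the respective value of $\beta$.
\end{lemma}
\begin{proof}
The objective is coercive and strictly convex in the coordinates $m_j$ with $r_j>0$. So minimizers exist and these coordinates are unique. The displayed point lies in $V$, because each $\Pro_a$ is a polynomial in $A$.

Let $\mathcal K:=\spn\{T^i-T^{-i}:1\le i\le d\}$. Every $K\in\mathcal K$ is skew-adjoint, commutes with each $\Pro_a$, and satisfies $K\Pro_0=0$. The operator $\frac12(T^i+T^{-i})$ is the $i$-th Chebyshev polynomial evaluated at $\Id-A$. Hence
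\[
\spn\{G-\Id:G\in\cS\}=\{h(A)+K:\deg h\le d,\ h(0)=0,\ K\in\mathcal K\}.
\]
So $\aff\cS(x)$ consists of the points $z=q(A)x+Kx$ with $\deg q\le d$, $q(0)=1$ and $K\in\mathcal K$. For such a point, $\Pro_az=q(a)\Pro_ax+K\Pro_ax$, and the two summands are orthogonal.

\emph{Forward case.} For $G\in\cS$ we have $\D_f(Gx,z)-\D_f(x,z)=-\innp{\nabla f(z),Gx-x}$. Thus $z\in\overrightarrow{CC}_{\cS}\,x$ if and only if $z$ minimizes $f$ over $\aff\cS(x)$. Since
\[
pf(z)=\norm{\Pro_0x}^p+\sum_j\bigl(q(a_j)^2r_j^2+\norm{K\Pro_{a_j}x}^2\bigr)^{p/2},
\]
this happens exactly when $Kx=0$ and $q$ minimizes $\sum_jr_j^p|q(a_j)|^p$.

\emph{Backward case.} Put $u:=\nabla f(x)$. For $G\in\cS$ we have $\D_f(z,Gx)-\D_f(z,x)=-\innp{z,Gu-u}$. Thus $z\in\overleftarrow{CC}_{\cS}\,x$ if and only if
\[
0=\innp{z,h(A)u+K'u}=\sum_{r_j>0}\Bigl(r_j^pq(a_j)h(a_j)+r_j^{p-2}\innp{K\Pro_{a_j}x,K'\Pro_{a_j}x}\Bigr)
\]
for all $h$ as above and all $K'\in\mathcal K$. The choice $(h,K')=(0,K)$ forces $Kx=0$. The remaining conditions are the normal equations for minimizing $\sum_jr_j^pq(a_j)^2$.
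\end{proof}

For instance, when $d=1$ and $x\in V\smallsetminus\Fix T$, the backward step is explicit:
\begin{equation}\label{eq:explicit}
\overleftarrow{CC}_{\cS}\,x=x-\frac{\sum_ja_jr_j(x)^p}{\sum_ja_j^2r_j(x)^p}\,Ax.
\end{equation}

\subsection*{Convergence and critical exponents}
In this subsection, $(x_k)_{k\in\NN}$ is generated from $x_0\in V$ by the forward or the backward method with kernel $f_p$, and $\bar x:=\Pro_{\Fix T}x_0$. By Lemma~\ref{l:reduction}, the sequence is well defined and stays in $V$. Moreover, $\Pro_0x_k=\bar x$, so $\norm{x_k-\bar x}^2=\sum_jr_j(x_k)^2$.

The induction over eigenvalues in the next proof is borrowed from the analysis of the Barzilai--Borwein method \cite{Raydan,DL,LS}.

\begin{theorem}\label{t:linear}
There is a constant $C$ such that $\norm{x_k-\bar x}\le C\rho^k\norm{x_0-\bar x}$ for all $x_0\in V$ and $k\in\NN$.
\end{theorem}
\begin{proof}
Take $m$ as in Lemma~\ref{l:reduction} at $x=x_k$, and put $v_j:=r_j(x_k)^\kappa$. Optimality gives $(\psi(v_jm_j))_j\in\cL^\perp$. If this vector is zero, then $x_{k+1}=\bar x$. Otherwise Lemma~\ref{l:zeros}(i)\&(iii) apply. In both cases,
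\[
r_j(x_{k+1})\le\max\Bigl\{\rho\,r_j(x_k),\ C\max_{i<j}r_i(x_k)\Bigr\},
\]
where the second entry is absent for $j=1$. Set $C_1:=1$ and $C_j:=\max\{1,C\rho^{-1}\max_{i<j}C_i\}$. Induction gives $r_j(x_k)\le C_j\rho^k\norm{x_0-\bar x}$ for all $j$ and $k$.
\end{proof}

Here is our main result. Recall $\gamma$ and $\xi$ from \eqref{eq:constants} and \eqref{eq:xi}.

\begin{theorem}\label{t:main}
For almost every $x_0\in V$ there is $B>0$ such that the following hold for all large $k$.
\begin{enumerate}
\item If $\kappa\le\max\{2,n/d\}$, then $\norm{x_k-\bar x}\ge\exp(-Bk^3)$. Thus the order of convergence is $1$.
\item If $(\kappa-1)^d>\binom{n-1}{d}$, then $\gamma>1$ and
\[
\exp\bigl(-B\min\{\xi,\kappa-1\}^k\bigr)\le\norm{x_k-\bar x}\le\exp\Bigl(-\frac{\gamma^k}{Bk^2}\Bigr).
\]
Thus the convergence is doubly exponential, with order between $\gamma$ and $\min\{\xi,\kappa-1\}$.
\end{enumerate}
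\end{theorem}
\begin{proof}
The vector $y(x):=(\kappa\ln r_j(x))_{j\in\I}$ is defined for almost every $x\in V$. Polar coordinates in the eigenspaces of $A|_V$ show that preimages of null sets under $x\mapsto y(x)$ are null. So Theorem~\ref{t:orbit} applies to $y(x_0)$ for almost every $x_0$. Since $e^{\beta y_j(x)}=r_j(x)^p$, Lemma~\ref{l:reduction} gives $y(x_k)=F^k(y(x_0))$. Finally,
\[
e^{\mu(y(x_k))/\kappa}\le\norm{x_k-\bar x}\le\sqrt n\,e^{\mu(y(x_k))/\kappa}.\qedhere
\]
\end{proof}

When $d=1$ or $d=n-1$, the two cases of Theorem~\ref{t:main} are complementary, and we obtain exact critical exponents.

\begin{corollary}\label{c:sharp}
Let $p>1$. The following hold for almost every $x_0\in V$.
\begin{enumerate}
\item Suppose that $\cS=\{T^{-1},\Id,T\}$. The backward method converges doubly exponentially if and only if $p>n$. The forward method does so if and only if $p<\frac n{n-1}$. In these cases the order lies between $\bigl(\frac{\kappa-1}{n-1}\bigr)^{1/(n-1)}$ and the positive root $\xi$ of $1+\xi+\cdots+\xi^{n-1}=\kappa$.
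\item Suppose that $d=n-1$. The backward method has order $\max\{1,p-1\}$, and the forward method has order $\max\{1,\frac1{p-1}\}$.
\end{enumerate}
\end{corollary}

In particular, three points per step suffice for an arbitrarily high order, whatever the isometry $T$.

\begin{corollary}\label{c:crm}
Let $U$ and $V$ be subspaces of $\cH$ with $n\ge2$ distinct nonzero principal angles, in the sense that $(\Id-\Pro_V\Pro_U)|_V$ has $n$ distinct positive eigenvalues. Let $f_p$ be the power kernel of $T:=\Refl_V\Refl_U$. Then $\Refl_U$ and $\Refl_V$ are Bregman isometries with respect to $f_p$. For every $x_0\in V$, the forward and backward methods induced by $\{\Id,\Refl_U,\Refl_V\Refl_U\}$ converge linearly to $\Pro_{U\cap V}x_0$. For almost every $x_0\in V$, they satisfy the conclusions of Corollary~\ref{c:sharp}(i).
\end{corollary}
\begin{proof}
Since $\Refl_UT\Refl_U=\Refl_VT\Refl_V=T^{-1}$, both reflectors commute with $A$. So they are Bregman isometries, and $V$ is $A$-invariant. Let $x\in V$. Then $T^{-1}x=\Refl_Ux$, whence
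\[
\{x,\Refl_Ux,\Refl_V\Refl_Ux\}=\{T^{-1}x,x,Tx\}\qquad\text{and}\qquad Ax=x-\Pro_V\Refl_Ux=2(x-\Pro_V\Pro_Ux).
\]
Moreover, $\Pro_0x\in V\cap\Fix T=U\cap V$, and $x-\Pro_0x$ is orthogonal to $\Fix T\supseteq U\cap V$. Thus $\Pro_0x=\Pro_{U\cap V}x$. Apply Theorem~\ref{t:linear} and Corollary~\ref{c:sharp}(i).
\end{proof}

\subsection*{Kernels with a nonsingular Hessian}
For $p\ne2$, the Hessian of $f_p$ at the limit is singular or does not exist. The next result shows that the three-point forward method needs some such irregularity. It applies to the energy and, in the interior of their domains, to the Boltzmann--Shannon, Burg and Fermi--Dirac entropies. Its proof perturbs the classical monotonicity of error ratios in steepest descent \cite{Akaike,Forsythe}.

\begin{theorem}\label{t:smooth}
Let $d=1$, and let $f$ be any Legendre function for which $T$ and $T^{-1}$ are Bregman isometries. Let $x_0\in\inte\dom f$, and suppose that $x_{k+1}\in\overrightarrow{CC}_{\cS}\,x_k$ and $x_k\ne\bar x:=\Pro_{\Fix T}x_0$ for all $k\in\NN$. If $f$ is $C^3$ near $\bar x$ and $\nabla^2f(\bar x)$ is positive definite, then $(x_k)_{k\in\NN}$ does not converge superlinearly to $\bar x$.
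\end{theorem}
\begin{proof}
Put $u_k:=x_k-\bar x$ and $\varphi(u):=\D_f(\bar x+u,\bar x)$. Since $\varphi\circ T=\varphi$, the operator $T$ preserves the inner product $[u,w]:=\innp{\nabla^2f(\bar x)u,w}$, whose norm we denote by $|\cdot|$. For this inner product, $A$ is self-adjoint and $K:=T-T^{-1}$ is skew-adjoint. They commute, so $[Ku,u]=[Ku,Au]=0$ for all $u$. Write
\[
u_{k+1}=u_k-t_kAu_k+w_k,\qquad t_k\in\RR,\quad w_k\in\RR Ku_k.
\]
All $u_k$ lie in $(\Fix T)^\perp$, where $A$ is injective. The equidistance condition says that $\nabla\varphi(u_{k+1})$ is orthogonal, for $\innp{\cdot,\cdot}$, to $Au_k$ and $Ku_k$. By convexity, $\varphi(u_{k+1})\le\varphi(u_k)$.

Suppose that the convergence is superlinear. Then $\sum_k|u_k|<\infty$. By Taylor's formula, there is $B>0$ such that, for large $k$, we have $|u_{k+1}|\le B|u_k|$ and
\begin{equation}\label{eq:almost}
(\forall w\in\spn\{Au_k,Ku_k\})\qquad\bigl|[u_{k+1},w]\bigr|\le B|u_{k+1}|^2|w|.
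\end{equation}
Since $|w_k|^2=[u_{k+1},w_k]$, we get $|w_k|\le B|u_{k+1}|^2$. Hence $|t_k|\,|Au_k|=O(|u_k|)$, and $(t_k)_{k\in\NN}$ is bounded. Using \eqref{eq:almost} again,
\begin{align*}
[u_k,u_{k+2}]&=|u_{k+1}|^2+[u_k-u_{k+1},u_{k+1}]-t_{k+1}[Au_k,u_{k+1}]+[u_k,w_{k+1}]\\
&=|u_{k+1}|^2\bigl(1+O(|u_k|)\bigr).
\end{align*}
The Cauchy--Schwarz inequality yields
\[
\frac{|u_{k+2}|}{|u_{k+1}|}\ge\frac{|u_{k+1}|}{|u_k|}\bigl(1-O(|u_k|)\bigr).
\]
As $\sum_k|u_k|<\infty$, these ratios are bounded away from zero. This contradicts superlinear convergence.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Two points per step are not enough for any gain. For $t\in\RR$ and every eigenvalue $a$ of $A$,
\[
\norm{\Pro_a((1-t)x+tTx)}^2=\bigl(1-2t(1-t)a\bigr)\norm{\Pro_ax}^2,
\]
which is smallest at $t=\frac12$. So no circumcenter method induced by $\{\Id,T\}$ is ever ahead of the Euclidean one.
\item Evaluating $f_p$ requires the eigenspaces of $A$. Our theorems therefore describe what Bregman circumcenters can achieve, and do not by themselves give a practical solver. For generic $T$, a dependence on the eigenspaces is forced. Indeed, suppose that $T$ is a direct sum of plane rotations whose angles, together with $\pi$, are rationally independent. By Kronecker's theorem, every continuous $T$-invariant function then depends only on the numbers $\norm{\Pro_ax}$.
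\end{enumerate}
\end{remark}

Our last example shows the acceleration numerically. It also shows that ``almost every'' cannot be replaced by ``every''.

\begin{example}
Let $n=2$ and $d=1$, suppose that $r_1(x_0)r_2(x_0)>0$, and put $\omega_k:=r_2(x_k)/r_1(x_k)$ and $\omega_*:=(a_1/a_2)^{1/p}$. The optimality condition $a_1r_1^p\psi(m_1)+a_2r_2^p\psi(m_2)=0$ gives
\[
\omega_{k+1}/\omega_*=(\omega_k/\omega_*)^{1-\kappa}.
\]
If $\omega_0=\omega_*$, then $m_1=-m_2=\frac{a_2-a_1}{a_2+a_1}$ at every step. For every $p$, the error then shrinks by exactly this factor, which is the Euclidean worst-case rate of \cite{BC}.

Now let $T$ rotate two orthogonal planes of $\RR^4$ by $\pi/3$ and $\pi/2$, so that $(a_1,a_2)=(\frac12,1)$. Let $r_1(x_0)=r_2(x_0)=1$. Formula \eqref{eq:explicit} gives the following rounded values of $\norm{x_k-\bar x}$.
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\\hline
p=2&0.45&0.14&4.5\cdot10^{-2}&1.4\cdot10^{-2}&4.5\cdot10^{-3}&1.4\cdot10^{-3}\\
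p=4&0.45&0.16&2.0\cdot10^{-2}&1.6\cdot10^{-4}&7.4\cdot10^{-11}&3.2\cdot10^{-29}
\end{array}
\]
\end{example}

Two questions remain open. For $2\le d\le n-2$, Theorem~\ref{t:main} does not decide the range $\max\{2,n/d\}<\kappa\le1+\binom{n-1}{d}^{1/d}$, whose endpoints differ by a factor of less than $4$. Also, Theorem~\ref{t:main}(i) excludes every order greater than $1$, but it does not exclude superlinear convergence of order $1$.

\end{document}
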